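# The Complexity of Reasoning about Comparative Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella measure evidence by normalized likelihoods, and characterize the tables of numbers that arise in this way. We ask which *comparisons* arise. Suppose that each observation ranks the hypotheses and each hypothesis ranks the observations. Either family of rankings can be tested for consistency in polynomial time. We show that testing the two together is complete for the existential theory of the reals (∃ℝ), even without ties. The problem is NP-complete if the number of hypotheses, or the number of observations, is fixed at any value of at least three. It is polynomial if either number is at most two. Both completeness results also hold for a single total order on all observation–hypothesis pairs. The ∃ℝ result follows from a universality theorem, which shows that rankings with ties can force any real algebraic number into the field generated by the weights. As a consequence, satisfiability for the linear fragment of the Halpern–Pucella logic, with integer coefficients, is ∃ℝ-complete. We also show that it is in NP for each fixed number of hypotheses.

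## 1 Introduction

A patient has exactly one of three diseases, $h_1$, $h_2$, or $h_3$, and is given a test. The physician will not put numbers on the test, but she is willing to make comparisons. She says that a certain outcome $e$ is better evidence for $h_2$ than for either of the other diseases. She also says that every other outcome is better evidence for $h_2$ than $e$ is. Could she be right?

Suppose that evidence is measured as in [Halpern and Pucella 2003]. If $\mu_h(ob)$ is the probability of outcome $ob$ under disease $h$, then the weight that $ob$ lends to $h$ is $\mu_h(ob)/\sum_{h'}\mu_{h'}(ob)$. Each of the physician's claims is true of some test. Together, however, they say that every outcome gives $h_2$ weight above $1/3$. Thus $\mu_{h_2}(ob)>\frac13\sum_h\mu_h(ob)$ for all $ob$, and summing over the outcomes gives $1>1$.

Is there always such a short explanation when comparisons are inconsistent? For comparisons of *probability*, there is. Their consistency is a linear program, and linear programming duality yields the cancellation conditions of Kraft, Pratt, and Seidenberg [1959] and Scott [1964]. Comparisons of evidence have a long history too; Carnap [1962] treats the comparative concept of confirmation alongside the quantitative one. But although Halpern and Pucella characterize numerical weight functions by two simple conditions, we know of no study of the orders that these functions induce.

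In this paper, we show that these orders are as complicated as real algebraic geometry. The physician made two kinds of comparison: between hypotheses for a fixed observation, and between observations for a fixed hypothesis. Each kind alone leads to a linear program. Together they can encode any system of polynomial equations and inequalities. Deciding their consistency is ∃ℝ-complete, and it is NP-complete already for three hypotheses or three observations.

This also settles a question about the logic of evidence. Halpern and Pucella [2003, Theorem 5.2] stated that satisfiability for its linear quantifier-free fragment is NP-complete. In the journal version [2006], they withdrew the NP upper bound, noting that updating a prior can force irrational values. They proved a PSPACE upper bound and left the exact complexity open. We show that the problem is ∃ℝ-complete, and that the hardness needs no priors, posteriors, constants, sums, or disjunctions. We also recover the NP bound for each fixed number of hypotheses.

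The closest complexity results are those of Mossé, Ibeling, and Icard [2024], who prove ∃ℝ-completeness for a logic that compares conditional probabilities; see also [Ibeling, Icard, Mierzewski, and Mossé 2024]. A weight of evidence is a conditional probability under the uniform prior. However, their formulas can use compound events, assert equalities, and leave most comparisons unspecified. Our hard instances are complete, tie-free orders on the entries of one table. In this respect our results resemble the universality theorem for point configurations [Mnëv 1988; Shor 1991] and the precision bound of Goodman, Pollack, and Sturmfels [1989], which served as models for them. Rankings of hypotheses alone have a counterpart in social choice. They are consistent exactly when they have utility representations with constant sum, a condition studied by Echenique, Root, and Sandomirskiy [2022].

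Section 2 defines the problems and treats the easy cases. Section 3 presents the universality theorem, and Section 4 the complexity results. The longer proofs are in the appendix.

## 2 Comparing weights of evidence

Let $\mathcal H$ be a set of $m$ hypotheses and $\mathcal O$ a set of $n$ observations. An *evidence space* $\mathcal E$ assigns to each $h\in\mathcal H$ a probability measure $\mu_h$ on $\mathcal O$, in such a way that $x_{ob}=\sum_h\mu_h(ob)$ is positive for every $ob$. Its *weight function* is
$$w(ob,h)=\mu_h(ob)/x_{ob}.$$
We view $w$ as a matrix with a row for each observation and a column for each hypothesis. It satisfies
$$\sum_h w(ob,h)=1\ \text{ for all } ob,\qquad \sum_{ob}x_{ob}\,w(ob,h)=1\ \text{ for all } h. \tag{1}$$

A *cell* is a pair $(ob,h)$. An *ordering* is a total preorder on the cells; it is *strict* if it has no ties. The *rankings* of an ordering are its restrictions to the rows and to the columns. An evidence space *represents* an ordering or a ranking if its weight function orders the cells concerned in exactly that way. We study two problems.

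- **ORDERING.** Given an ordering, does some evidence space represent it?
- **RANKINGS.** Given a total preorder on each row and on each column, does a single evidence space represent them all?

Call a real matrix $D$ *balanced* if each row sums to $0$ and $\sum_i x_iD(i,\cdot)=0$ for some positive numbers $x_i$. The following lemma restates the characterization of weight functions in [Halpern and Pucella 2006, Theorem 2.4].

**Lemma 2.1:** *A nonnegative matrix $w$ is a weight function if and only if subtracting $1/m$ from every entry gives a balanced matrix. Hence a set of comparisons between cells holds in some evidence space if and only if it holds in some balanced matrix.*

**Proof:** Necessity follows from (1), since $\sum_{ob}x_{ob}=m$. For sufficiency, scale the $x_i$ to have sum $m$, and put $\mu_h(ob_i)=x_iw(ob_i,h)$. Finally, if $D$ is balanced, then $1/m+cD$ is nonnegative for small $c>0$. ∎

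**Proposition 2.2:** *The following can be decided in polynomial time:*

*(a) whether given rankings of the rows are representable;*

*(b) whether given rankings of the columns are representable;*

*(c) ORDERING and RANKINGS with at most two hypotheses;*

*(d) RANKINGS with at most two observations.*

**Proof:** Each problem reduces to linear programming with strict and weak inequalities.

(a) A comparison within a row is a comparison of $\mu_h(ob)$ with $\mu_{h'}(ob)$.

(b) It suffices to find a matrix with the given rankings and zero row sums. Subtracting from each column its mean makes this matrix balanced, with all $x_i=1$.

(c) The case $m=1$ is trivial. A matrix with rows $(d_i,-d_i)$ is balanced if and only if all $d_i$ vanish or $d_i>0>d_j$ for some $i,j$. We try each possibility.

(d) The case $n=1$ is trivial. In a balanced matrix with two rows, the second is $-\lambda$ times the first for some $\lambda>0$. The rankings do not depend on $\lambda$, so we can take $\lambda=1$. ∎

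The next example shows why we should not expect linear programming to suffice in general.

**Example 2.3:** Suppose that two columns of $w$ agree except in rows $p$ and $q$, where they differ by $a$ and $-c$. By (1), $x_pa=x_qc$. Suppose that two other columns also agree except in these rows, where they differ by $-d$ and $b$. Then $x_qb=x_pd$, and so $ab=cd$. Thus the normalizing factors, which no comparison mentions, can multiply differences of weights. ∎

## 3 Expressing numbers by comparisons

Comparisons are unchanged if we mix $w$ with the constant matrix $1/m$. The natural quantities for them to constrain are therefore ratios of differences of weights. We show that they can impose any semialgebraic constraint on positive ratios of this kind.

Consider a set
$$S=\{y\in\mathbb R_{>0}^k:\ \text{there is } t\in\mathbb R^l \text{ with } f_j(y,t)\bowtie_j 0\text{ for all } j\}. \tag{2}$$
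Here each $\bowtie_j$ is $>$ or $=$, and the finitely many polynomials $f_j$ are given by a circuit using $1,+,-,\times$. Let $s$ be the size of this description. Every semialgebraic subset of $\mathbb R_{>0}^k$ defined over $\mathbb Q$ has the form (2). To see this, replace $f>0$ by $ft^2=1$, and express conjunctions by sums of squares and disjunctions by products.

**Theorem 3.1:** *From a description (2), one can compute in polynomial time an ordering with $O(s)$ observations and hypotheses, including distinguished observations $ob_u^\pm$ and hypotheses $h_u$ for $0\le u\le k$, that has the following properties. Write $\Delta_u=w(ob_u^+,h_u)-w(ob_u^-,h_u)$.*

*(a) If an evidence space represents the rankings of the ordering, then $\Delta_0>0$ and $(\Delta_1/\Delta_0,\dots,\Delta_k/\Delta_0)\in S$.*

*(b) Every point of $S$ arises in this way from an evidence space that represents the whole ordering.*

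*(c) If every $\bowtie_j$ is $>$, then the ordering is strict.*

The proof uses pairs of rows to add and, as in Example 2.3, pairs of columns to multiply. The difficulty is that we must order all the cells without knowing a point of $S$, or even whether there is one. We handle this by storing each variable as the length of a tiny interval, and putting different variables in different places on the line.

**Corollary 3.2:**

*(a) For each real algebraic number $\theta$, there is a representable ordering such that, in every evidence space representing its rankings, the field generated by the weights contains $\theta$.*

*(b) For each $k\ge 1$, there is a representable strict ordering with $O(k)$ observations and hypotheses such that every evidence space representing its rankings has two distinct weights less than $2^{-2^k}$ apart.*

**Proof:** For (a), we can assume that $\theta>0$, by adding an integer. Define $S=\{\theta\}$ by the minimal polynomial of $\theta$ and an isolating interval. For (b), define $S$ by $1-2^{2^k}y>0$, computing the coefficient by repeated squaring, and note that $\Delta_0\le1$. ∎

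A representable strict ordering always has a rational representation, since it imposes an open condition on the likelihoods. By part (b), that representation may need exponentially many digits.

## 4 Deciding consistency

The class ∃ℝ consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of reals. It contains NP and is contained in PSPACE [Canny 1988]. Deciding whether a conjunction of strict polynomial inequalities with integer coefficients has a real solution is ∃ℝ-complete [Matoušek 2014; Schaefer and Štefankovič 2017].

**Theorem 4.1:** *ORDERING and RANKINGS are ∃ℝ-complete, even for inputs without ties.*

**Proof:** Membership follows from Lemma 2.1. For hardness, apply Theorem 3.1 with $k=0$ to a conjunction of strict inequalities. If the conjunction has a solution, then the resulting strict ordering is representable. If it has none, then not even the rankings are representable. ∎

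The construction uses many hypotheses and many observations. Bounding either number brings the problems into NP, but they remain hard.

**Theorem 4.2:** *Fix $r\ge3$. ORDERING and RANKINGS are NP-complete for inputs with exactly $r$ hypotheses, and also for inputs with exactly $r$ observations. This holds even for inputs without ties.*

The idea is that three columns (or rows) are enough to encode any system of strict linear inequalities together with one inequality $ad>bc$. By an argument of Matsui [1996], one such inequality suffices for NP-hardness.

Theorem 4.2 answers the question from the introduction. Unless NP = coNP, no proof system gives polynomial-size refutations of all unrepresentable orderings, even for three hypotheses.

Finally, we turn to the linear fragment $\mathcal L^{ev}$ of [Halpern and Pucella 2003]. Its formulas are Boolean combinations of hypotheses, observations, and linear inequalities in priors, posteriors, and weights. We take the coefficients to be integers. A formula is evaluated in an evidence space together with a true hypothesis, an actual observation $ob$, and a prior $\pi$. The posterior $\pi'$ is determined by
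$$\pi'(h)\sum_{h'}\pi(h')w(ob,h')=\pi(h)w(ob,h), \tag{3}$$
where the sum is required to be positive. The sets $\mathcal H$ and $\mathcal O$ are part of the input.

**Theorem 4.3:** *Satisfiability for $\mathcal L^{ev}$ is ∃ℝ-complete. For each fixed number $m$ of hypotheses it is in NP, and it is NP-complete if $m\ge3$. Both lower bounds hold for conjunctions of formulas $w(ob,h)>w(ob',h')$ in which $ob=ob'$ or $h=h'$.*

Thus the unrestricted NP-completeness claim is true if and only if NP = ∃ℝ.

## 5 Conclusion

Whether a table of numbers is a weight function can be checked by linear programming. We have shown that the corresponding question for comparisons is as hard as solving polynomial systems over the reals. The cause is normalization: for the unnormalized likelihoods $\mu_h(ob)$, both ORDERING and RANKINGS are linear programs.

For RANKINGS, our results determine the complexity for every fixed number of hypotheses and every fixed number of observations. For ORDERING, they leave one case open. With exactly two observations the problem is in NP, but we do not know whether it can be solved in polynomial time.

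## Appendix: Proofs

### A.1 Proof of Theorem 3.1

A *positive system* has variables $z_0,\dots,z_N$ ranging over the positive reals, and constraints of two kinds:

- *sum constraints* $\sum_{u\in P}z_u\bowtie\sum_{u\in Q}z_u$, where $P,Q$ are disjoint and nonempty and $|P|+|Q|\le3$;
- *product constraints* $z_az_b\bowtie z_cz_d$.

Again $\bowtie$ is $>$ or $=$. The system is *strict* if it uses only $>$. Its solution set is closed under positive scaling. The following normal form is routine.

**Lemma A.1:** *From (2), one can compute a positive system with $O(s)$ variables and constraints whose solutions with $z_0=1$ project onto $S$ in the coordinates $z_1,\dots,z_k$. It is strict if every $\bowtie_j$ is $>$. Moreover, the positive solutions of a system of strict homogeneous linear inequalities with integer coefficients are a projection of the solutions of a strict positive system that has only sum constraints and is computable in polynomial time.*

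**Proof:** Write each $t_i$ as a difference of two positive variables, and each other input $y$ (including $1$) as $(y+1)-1$. Carry these differences through the circuit. This gives $f_j=g_j-g_j'$, where $g_j,g_j'$ are nodes of a circuit with positive inputs that uses only $+$ and $\times$. By inserting copy gates, we can assume that $g_j$ and $g_j'$ are distinct nodes, and that so are the two arguments of each addition.

If equations are allowed, use one variable per node, with $z_0$ for the input $1$. Impose $z_g=z_a$, $z_g=z_a+z_b$, or $z_gz_0=z_az_b$ at each gate, and add the constraints $z_{g_j}\bowtie_j z_{g'_j}$.

In the strict case, use two variables $\underline z_g,\overline z_g$ per gate; at an input, both symbols denote the input variable. For $g=a+b$, impose $\underline z_a+\underline z_b>\underline z_g$ and $\overline z_g>\overline z_a+\overline z_b$. Treat copies and products in the same way, and add the constraints $\underline z_{g_j}>\overline z_{g_j'}$. When $z_0=1$, induction shows that $\underline z_g$ and $\overline z_g$ bound the value of $g$ from below and above, so $f_j>0$. Conversely, these bounds can be chosen arbitrarily close to the true values.

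For a linear inequality, move the negative terms to the other side and add $z_0$ to both sides. By repeated doubling, each side is computed by polynomially many copies and additions, and the same argument applies. ∎

Fix the positive system given by the lemma. To each product constraint $z_az_b\bowtie z_cz_d$ we assign two new indices $p,q$. The constraint holds if and only if there are $\xi_p,\xi_q>0$ with
$$\xi_pz_a\bowtie\xi_qz_c\qquad\text{and}\qquad \xi_qz_b\bowtie\xi_pz_d.$$
We call these two conditions *levers*.

**Rows and columns.** The *inner rows* are $u^+,u^-$ for each variable $z_u$; $\alpha^+,\alpha^-$ for each sum constraint $\alpha$; and $p,q$ for each product constraint. The *inner columns* are $u$ for each variable $z_u$, and $\beta^+,\beta^-$ for each lever $\beta$. There are two further rows and two further columns, named $\dagger$ and $*$. A cell is *inner* if its row and column both are. The distinguished cells of the theorem are $(u^\pm,u)$.

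**Labels.** Some inner cells are labeled.

- Every inner cell in row $u^\pm$ has label $u^\pm$.
- For a sum constraint $\alpha$, the cells $(\alpha^+,u),(\alpha^-,u)$ have labels $u^+,u^-$ if $u\in P$, and $u^-,u^+$ if $u\in Q$.
- For a lever $\beta$ of the form $\xi_pz_a\bowtie\xi_qz_c$, the cells $(p,\beta^+),(p,\beta^-)$ have labels $a^+,a^-$, and the cells $(q,\beta^+),(q,\beta^-)$ have labels $c^-,c^+$.

**Base values.** We define an integer matrix $B$. An inner cell has value $u+1$ if it is labeled $u^+$ or $u^-$, and $0$ if it is unlabeled. Let $M$ be an integer exceeding the sum of the inner entries in every row.

Number the inner rows, then the inner columns, and then column $\dagger$, with increasing positive integers $g(\cdot)$, except that $g(\alpha^+)=g(\alpha^-)$ and $g(\beta^+)=g(\beta^-)$. Put $B(i,\dagger)=Mg(i)$ for inner rows $i$, and $B(\dagger,j)=Mg(j)$ for $j\ne *$. Fill in column $*$ so that these rows sum to zero, and let row $*$ be the negative of row $\dagger$.

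Rows $\alpha^+$ and $\alpha^-$ of $B$ are equal, as are columns $\beta^+$ and $\beta^-$. These equalities give the only ties that involve a cell that is not inner. Indeed, $-M(g(i)+1)<B(i,*)\le-Mg(i)$ for inner rows $i$, and $B(*,*)=-B(\dagger,*)$ exceeds all remaining entries in absolute value.

**Tilts.** A cell outside row $*$ and column $*$ has *tilt*
$$\tau(i,j)=\tau_1(i)+\kappa(i)\tau_2(j).$$
Here $\tau_1(\alpha^\pm)=\mp1$ for strict $\alpha$, and $\tau_2(\beta^\pm)=\mp1$ for strict $\beta$; both functions vanish elsewhere. The factor $\kappa$ is $2$ on the rows of product constraints and $1$ elsewhere. If the whole system is strict, we also add distinct rationals in $(0,1)$ to the tilts of all these cells other than the cells $(u^\pm,u)$. This preserves every strict inequality between tilts.

**The ordering.** Compare cells first by their values in $B$. Outside row $*$ and column $*$, break ties by putting label $u^-$ below label $u^+$, and then by tilt. Finally, put $(\alpha^+,*)$ below $(\alpha^-,*)$ if $\alpha$ is strict, and $(*,\beta^+)$ below $(*,\beta^-)$ if $\beta$ is strict. For equations, these pairs remain tied. If the system is strict then no ties remain, which proves (c).

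**Proof of (a).** Let $w$ represent the rankings. Define the *reference value* of the label $u^\pm$ to be $w(u^\pm,u)$, and put $z_u=w(u^+,u)-w(u^-,u)>0$. We show that $z$ solves the positive system.

Let $\alpha$ be a strict sum constraint. By the column rankings, each labeled cell in row $\alpha^+$ is below its reference value, and each labeled cell in row $\alpha^-$ is above its reference value. So $w(\alpha^+,j)-w(\alpha^-,j)$ is less than $z_u$ for $j=u\in P$, and less than $-z_u$ for $j=u\in Q$. In every other column this difference is negative. By (1), the differences sum to zero. Hence $\sum_Pz_u>\sum_Qz_u$.

Let $\beta$ be a strict lever $\xi_pz_a>\xi_qz_c$. One column comparison and one row comparison give each of the chains
$$w(p,\beta^+)<w(a^+,\beta^+)<w(a^+,a),\qquad w(p,\beta^-)>w(a^-,\beta^-)>w(a^-,a).$$
So $w(i,\beta^+)-w(i,\beta^-)$ is less than $z_a$ for $i=p$. In the same way, it is less than $-z_c$ for $i=q$. In every other row it is negative. By (1), these differences sum to zero when weighted by the $x_i$. Hence $x_pz_a>x_qz_c$.

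For equations, the same arguments apply with every comparison an equality. Thus all sum constraints hold, and all levers hold with $\xi=x$.

**Proof of (b).** Take a solution $z$ and corresponding numbers $\xi_p,\xi_q$. Put $\xi_i=1$ for the other inner rows. Let $Z(i,j)=z_u$ if the cell has label $u^+$, and $Z(i,j)=0$ if it has no label of this form. Outside row $*$ and column $*$, put
$$D=B+\varepsilon Z+\varepsilon^3\tau.$$
Fill in column $*$ so that these rows sum to zero, and put
$$D(*,\cdot)=-D(\dagger,\cdot)-\varepsilon\sum_{i\text{ inner}}\xi_iD(i,\cdot).$$
Then $D$ is balanced, and $D\to B$ as $\varepsilon\to0$. For small $\varepsilon>0$, it breaks the ties of $B$ outside row $*$ and column $*$ as prescribed. For the remaining ties, we have
$$D(\alpha^-,*)-D(\alpha^+,*)=\varepsilon\Big(\sum_Pz_u-\sum_Qz_u\Big)+O(\varepsilon^3),$$
$$D(*,\beta^-)-D(*,\beta^+)=\varepsilon^2(\xi_pz_a-\xi_qz_c)+O(\varepsilon^3).$$
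For strict constraints, these differences are positive when $\varepsilon$ is small. For equations, they are exactly zero, since the two rows or columns have equal tilts. So $D$ induces the ordering. Since $D(u^+,u)-D(u^-,u)=\varepsilon z_u$, Lemma 2.1 gives the required evidence space. ∎

### A.2 The upper bounds in Theorems 4.2 and 4.3

**Lemma A.2:** *Fix $k$. Consider systems of strict and weak polynomial inequalities, with integer coefficients and degree at most three, in variables $\theta\in\mathbb R^k$ and $y\in[0,1]^N$. If every polynomial is affine in $y$, then feasibility is in NP.*

**Proof:** Add a parameter $\eta>0$ to $\theta$, and replace each strict inequality $f>0$ by $f\ge\eta$. For a feasible value of $\theta$, the feasible $y$ form a nonempty polytope. Guess $N$ constraints that determine one of its vertices.

By Cramer's rule, the vertex has coordinates $p_i(\theta)/p_0(\theta)$. The determinants $p_i$ have degree $O(N)$ in a fixed number of variables, so they can be computed in polynomial time by interpolation. Substitute these coordinates into all the constraints, multiply by $p_0^2$, and require $p_0\neq0$ and $\eta>0$. Any solution of the resulting system gives a solution of the original one. Existential sentences with a fixed number of real variables can be decided in time polynomial in their length and degree [Renegar 1992]. ∎

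Let $d_1,\dots,d_n$ be the rows of $w-1/m$. Suppose that $\sum x_id_i=0$ with all $x_i>0$. After scaling, all $x_i\ge1$, so $-\sum d_i$ is a nonnegative combination of the $d_i$. By Carathéodory's theorem, it is a nonnegative combination of at most $m$ of them. Thus a nonnegative matrix with row sums $1$ is a weight function if and only if
$$\sum_i(1+\theta_i)d_i=0$$
for some $\theta\ge0$ with at most $\min(m,n)$ nonzero coordinates. If $m$ or $n$ is fixed, we guess the positions of these coordinates and apply Lemma A.2, with the weights as $y$. So ORDERING and RANKINGS are then in NP.

For a formula of $\mathcal L^{ev}$ with $m$ fixed, we also guess the true hypothesis, the actual observation, and truth values for the inequalities that make the formula true. We treat $\pi$ and $\pi'$ as $2m$ further parameters. All the constraints, including (3), are affine in $w$, so Lemma A.2 applies again. For unbounded $m$, conditions (1) and (3) translate satisfiability directly into an existential sentence of polynomial size.

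The lower bounds in Theorem 4.3 follow from those for RANKINGS. Rankings without ties are expressed by a conjunction of the stated form, and the uniform prior always makes the sum in (3) positive.

### A.3 The lower bounds in Theorem 4.2

We treat Case H ($r$ hypotheses) and Case O ($r$ observations) together. From a 3CNF formula $\varphi$, we compute a strict ordering. We show that the ordering is representable if $\varphi$ is satisfiable, and that $\varphi$ is satisfiable if the rankings are representable.

**Step 1: one product.** This step adapts the reduction of Matsui [1996]. Suppose that $\varphi$ has $k$ variables. Put $\lambda_i=9^{i-k-2}$ and $\eta=\lambda_1^2/24$. We use positive variables $y_i$ (for $1\le i\le k$), $y_{ij}$ (for $j<i$), and $a,b,c,d$, and the abbreviations
$$t=\sum_i\lambda_iy_i,\qquad s=\sum_i\lambda_i^2y_i+2\sum_{j<i}\lambda_i\lambda_jy_{ij}.$$
We impose the following linear constraints.

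- $y_i<1$ and $y_{ij}>y_i+y_j-1$.
- In each clause, the values of the literals ($y_i$ or $1-y_i$) sum to more than $1/2$.
- $a<4(1-s+\eta)$, $\ b>3(1+t)$, $\ c>4(1-t)$, and $d<3$.
- $a,b,c,d$ differ from $4,3,4,3$, respectively, by less than $1/10$.

Note that $0<t<\sum\lambda_i<1/72$. We claim that $\varphi$ is satisfiable if and only if some solution has $ad>bc$.

Suppose that a solution has $ad>bc$. Then $s-t^2<\eta$. Put $\delta_i=\min(y_i,1-y_i)$. We have $y_i(1-y_i)\ge\delta_i/2$ and
$$y_{ij}-y_iy_j>-\min\big(y_iy_j,(1-y_i)(1-y_j)\big)\ge-\delta_i.$$
Since $2\sum_{j<i}\lambda_j<\lambda_i/4$, it follows that $s-t^2\ge\frac14\sum_i\lambda_i^2\delta_i$. So every $\delta_i<1/6$. Each clause has a literal with value above $1/6$, and hence above $5/6$. Rounding therefore satisfies $\varphi$.

Conversely, take the $y_i\in(0,1)$ close to a satisfying assignment, and put $y_{ij}=y_iy_j$. Then $s-t^2=\sum\lambda_i^2y_i(1-y_i)<\eta$. Taking $a,b,c,d$ close to their bounds in the third item gives a solution with $ad>bc$.

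We homogenize with a variable $z_0$ and apply Lemma A.1. This gives a strict positive system $\Sigma$ that has only sum constraints.

**Step 2: three tracks.** We rewrite $\Sigma$ so that each variable lies on one of three *tracks*, and each constraint has one of two forms.

- A *triple* is a constraint $\sigma_1v_1+\sigma_2v_2+\sigma_3v_3\ge0$, where $\sigma_j=\pm1$ and $v_j$ lies on track $j$.
- A *link* is a constraint $v>v'$ between variables on different tracks.

To *place* a variable $v$ on a track, we add a triple $v\ge v'+v''$, with fresh variables on the other two tracks.

Place every variable of $\Sigma$ on track 2. Replace each constraint $u+v>y$ by a triple $u'+v'\ge y'$ of fresh variables and the inequalities $u>u'$, $v>v'$, and $y'>y$. Treat $u+v<y$ in the same way, with all inequalities reversed. Then replace every two-variable inequality $v>v'$ by two links $v>v''>v'$, where $v''$ is fresh and is placed on a track that contains neither $v$ nor $v'$.

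Finally, add four variables, called *ports*: $\hat a,\hat c$ on track 1 and $\hat b,\hat d$ on track 3. Add the links
$$a>\hat a,\qquad \hat b>b,\qquad \hat c>c,\qquad d>\hat d.$$

The ports belong to no triple, and every other variable belongs to exactly one. No link lies within a triple, and no two links join the same two variables. Every positive solution restricts to a solution of $\Sigma$. If $\varphi$ is satisfiable, then there is a positive solution in which every triple holds with equality, $\hat a\hat d>\hat b\hat c$, and the ports are within $1/10$ of $4,3,4,3$. We use such a solution in Steps 3–5.

**Step 3: the table.** We build a table $T$ whose columns are the tracks. Its rows, which we call *lines*, each sum to zero. In Case H, the lines will be the observations and the tracks the hypotheses. In Case O, the roles are reversed.

Suppose that there are $K$ triples. Put $M=1000\cdot9^K$, $g_i=3^{2i}$, and $g_i'=3^{2i+1}$. The $i$th triple gets two lines,
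$$\gamma^-=(-M-g_i,\ 2M+g_i+g_i',\ -M-g_i'),\qquad \gamma^+=\gamma^-+\varepsilon(\sigma_1v_1,\sigma_2v_2,\sigma_3v_3).$$
The ports get three lines, $e=\varepsilon^2(-2,3,-1)$, $\ p=e+\varepsilon P$, and $q=e+\varepsilon Q$, where

- in Case H, $P=(\hat a,\ \hat b-\hat a,\ -\hat b)$ and $Q=(-\hat c,\ \hat c-\hat d,\ \hat d)$;
- in Case O, $P=(\hat a,\ -\hat a-\hat b,\ \hat b)$ and $Q=(-\hat c,\ \hat c+\hat d,\ -\hat d)$.

Each variable $v$ has two *home cells* on its track. They lie in lines $e,p$ for $\hat a,\hat b$, in lines $e,q$ for $\hat c,\hat d$, and otherwise in the two lines of its triple. Their entries differ by $\varepsilon v$. Call the lower cell $v^-$ and the upper cell $v^+$.

The $i$th link $v>v'$ gets two lines, with the following entries.

| line | on the track of $v$ | on the track of $v'$ |
|---|---|---|
| $\ell^+$ | $T(v^+)-i\varepsilon^3$ | $T(v'^-)-i\varepsilon^3$ |
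| $\ell^-$ | $T(v^-)+i\varepsilon^3$ | $T(v'^+)+i\varepsilon^3$ |

We call these four cells *copies*. The third cell of each line is *free*, and is filled in so that the line sums to zero.

**Step 4: the order does not depend on the solution.** We now obtain a balanced matrix from $T$. We check that, for small $\varepsilon>0$, its entries are distinct and nonzero, and that their order and signs follow rules that do not refer to the solution. These rules, together with those of Step 5, define our ordering in polynomial time, whether or not $\varphi$ is satisfiable.

Let $\varepsilon\to0$. The two home cells of a variable other than a port have a common limit, of one of the forms
$$-M-g_i,\qquad 2M+g_i+g_i',\qquad -M-g_i'.$$
The two free cells of a link have a common limit, of one of the following forms, where $i\ne j$:
$$-M+g_i-g_j-g_j',\qquad -M+g_i'-g_j-g_j',\qquad 2M+g_i+g_j',\qquad -2M-g_j-g_j'.$$
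The last form occurs for the four links to ports. Each limit is within $M/100$ of $-2M$, $-M$, or $2M$. By uniqueness of balanced ternary expansions, different variables and links have different limits.

Within these pairs, $v^-$ is below $v^+$, and the free cell of $\ell^+$ is below that of $\ell^-$, by $\varepsilon(v-v')-4i\varepsilon^3$. Each copy lies next to the home cell that it copies, in the position given by its coefficient $\pm i$. The remaining cells are the nine cells of $e,p,q$, whose entries tend to $0$.

*Case H.* The vectors $P$ and $Q$ are within $1/5$ of $(4,-1,-3)$ and $(-4,1,3)$ in each coordinate. This fixes the order and signs of the nine cells.

To see that $T$ is balanced, put $\zeta=\hat a\hat d-\hat b\hat c>0$. Then
$$\hat dP+\hat bQ=\zeta(1,-1,0),\qquad \hat cP+\hat aQ=\zeta(0,-1,1).$$
So $P$ and $Q$ span the plane of zero-sum vectors, and $(2,-3,1)=\lambda P+\lambda'Q$ for some $\lambda,\lambda'>0$. It follows that
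$$(\varepsilon^{-1}-\lambda-\lambda')e+\lambda p+\lambda'q=0.$$
For small $\varepsilon$, all three coefficients are positive, so every zero-sum vector is a positive combination of $e,p,q$. Applying this to minus the sum of the other lines gives numbers $\nu_i>0$ with $\sum_i\nu_iT(i,\cdot)=0$.

*Case O.* Add one more line, equal to minus the sum of all the others, and put all $\nu_i=1$. Choose $\rho$ with $\hat c/\hat d<\rho<\hat a/\hat b$, so that $1.25<\rho<1.42$. Divide track 1 by $\rho$ and transpose. The result is balanced, with $x=(\rho,1,1)$.

The division does not affect the order within a track. Apart from the added line, the nonzero limits are now within $M/100$ of $-M/\rho$ or $-2M/\rho$ on track 1, of $2M$ on track 2, and of $-M$ or $-2M$ on track 3. These ranges are disjoint, and their order is the same for all admissible $\rho$.

If the triples and links have $L\ge8$ lines in all, then the limit of the added line is within $LM/100$ of $LM(1/\rho,-2,1)$ in each coordinate. So its entries lie beyond all the others, in a fixed order. The order and signs of the nine cells are fixed by
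$$-\hat a-\hat b<-\hat d<-\hat c/\rho<0<\hat b<\hat a/\rho<\hat c+\hat d,\qquad -2/\rho<-1<0<3.$$
In particular, track 1 is above track 3 in lines $p$ and $q$, and below it in line $e$.

**Step 5: further tracks.** Suppose that $r>3$, and let $L'$ be the number of lines. Number the lines other than $p$ as $1,\dots,L'-1$, so that each $\gamma^+$ precedes its $\gamma^-$, each $\ell^+$ precedes its $\ell^-$, and $q$ precedes $e$.

For $4\le j\le r$, put $T(i,j)=\delta(jL'+i)$ for $i\ne p$, and choose $T(p,j)$ so that $\sum_i\nu_iT(i,j)=0$. In each line, subtract the sum of the new entries from the entry on track 2. The matrix of Step 4 remains balanced; in Case O, we put $x_j=1$ for the new tracks.

The entries $T(p,j)$ are negative and strictly decreasing in $j$, so the order and signs of the new entries are fixed. For small $\delta>0$, they lie between the negative and the positive old entries, whose order is unchanged. This completes the definition of the ordering. By Lemma 2.1, it is representable if $\varphi$ is satisfiable.

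**Step 6: the converse.** Suppose that an evidence space represents the rankings. Let $R$ be the table of its weights in Case H, and the table of its likelihoods $\mu_h(ob)$ in Case O. In both cases, each line of $R$ sums to $1$, and each track is ordered as prescribed.

Give each variable the value $v=R(v^+)-R(v^-)>0$. On the tracks beyond the third, $\gamma^+$ is below $\gamma^-$. So, for each triple,
$$0=\sum_j\big(R(\gamma^+,j)-R(\gamma^-,j)\big)\le\sigma_1v_1+\sigma_2v_2+\sigma_3v_3.$$
For a link $v>v'$, the difference $R(\ell^+,j)-R(\ell^-,j)$ is less than $v$ on the track of $v$, less than $-v'$ on the track of $v'$, and negative on all other tracks. These differences sum to zero, so the link holds. Thus we have a solution of $\Sigma$. By Step 1, it remains to show that $ad>bc$.

*Case O.* The rankings for the hypotheses $p,q,e$ give $w(1,p)>w(3,p)$, $\ w(1,q)>w(3,q)$, and $w(1,e)<w(3,e)$. Subtracting, we get $\hat a/x_1>\hat b/x_3$ and $\hat d/x_3>\hat c/x_1$. Hence $ad>\hat a\hat d>\hat b\hat c>bc$.

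*Case H.* Suppose that $ad\le bc$, and put $\rho=a/b\in(1,2)$. The links to the ports give $\hat a<\rho\hat b$ and $\rho\hat d<\hat c$. For $X\in\mathbb R^r$, define
$$F(X)=(2-\rho)(X_2-X_1)+(2\rho-1)(X_2-X_3).$$
Write $R_i$ for line $i$ of $R$. Every line other than $p$ and $q$ ranks track 2 above tracks 1 and 3, so $F(R_i)>0$ for these lines.

On the tracks beyond the third, $p$ and $q$ are below $e$. So both $X=R_p-R_e$ and $X=R_q-R_e$ satisfy $X_2\ge-X_1-X_3$, and therefore $F(X)\ge-3(X_1+\rho X_3)$. This gives
$$F(R_p)-F(R_e)\ge3(\rho\hat b-\hat a)>0,\qquad F(R_q)-F(R_e)\ge3(\hat c-\rho\hat d)>0.$$
Thus $F$ is positive on every line. But the coefficients of $F$ sum to zero, so (1) gives $\sum_ix_iF(R_i)=0$. This contradiction shows that $ad>bc$. ∎

## References

Canny, J. F. (1988). Some algebraic and geometric computations in PSPACE. In *Proc. 20th ACM Symp. on Theory of Computing*, pp. 460–467.

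Carnap, R. (1962). *Logical Foundations of Probability* (Second ed.). University of Chicago Press.

Echenique, F., J. Root, and F. Sandomirskiy (2022). Efficiency in random resource allocation and social choice. arXiv:2203.06353.

Goodman, J. E., R. Pollack, and B. Sturmfels (1989). Coordinate representation of order types requires exponential storage. In *Proc. 21st ACM Symp. on Theory of Computing*, pp. 405–410.

Halpern, J. Y. and R. Pucella (2003). A logic for reasoning about evidence. In *Proc. 19th Conference on Uncertainty in Artificial Intelligence*, pp. 297–304.

Halpern, J. Y. and R. Pucella (2006). A logic for reasoning about evidence. *Journal of Artificial Intelligence Research 26*, 1–34.

Ibeling, D., T. Icard, K. Mierzewski, and M. Mossé (2024). Probing the quantitative–qualitative divide in probabilistic reasoning. *Annals of Pure and Applied Logic 175*(9).

Kraft, C. H., J. W. Pratt, and A. Seidenberg (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics 30*, 408–419.

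Matoušek, J. (2014). Intersection graphs of segments and ∃ℝ. arXiv:1406.2636.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization 9*, 113–119.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, pp. 527–543. Springer.

Mossé, M., D. Ibeling, and T. Icard (2024). Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic 17*(1), 106–131.

Renegar, J. (1992). On the computational complexity and geometry of the first order theory of the reals. *Journal of Symbolic Computation 13*(3), 255–352.

Schaefer, M. and D. Štefankovič (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems 60*, 172–193.

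Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology 1*, 233–247.

Shor, P. W. (1991). Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, pp. 531–554. American Mathematical Society.
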